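# The strong converse exponent of classical wiretap channels is uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Hirche, and Tomamichel expressed the strong converse exponent of secret-key transmission, under the joint fidelity criterion, through a regularized Rényi private information. We ask whether this exponent can be computed for classical wiretap channels, whose capacity has a single-letter formula. It cannot. At any fixed positive rational rate, no algorithm approximates to prescribed accuracy the exponent of a given finite memoryless wiretap channel with rational transition probabilities, even if Bob and Eve have identical marginal channels. At every rational order $\alpha>1$, and at $\alpha=\infty$, it is undecidable whether the regularized Rényi private information of such a channel is at most $\varepsilon$ or at least $1/\varepsilon$. Two such channels with value at most $\varepsilon$ can also jointly have value at least $1/\varepsilon$. These effects require correlated outputs: when the outputs are independent given the input, the exponent has a single-letter formula.

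## 1 Introduction

A classical wiretap channel $W(b,e|a)$ takes an input from Alice and delivers one output to Bob and another to Eve. All alphabets are finite, and the channel is memoryless. Alice wants Bob to learn a uniformly distributed message of which Eve remains ignorant. The largest rate at which this is possible is the *private capacity* [1],

$$
P(W)=\max_{p_{XA}}\{I(X:B)-I(X:E)\}. \tag{1.1}
$$

This formula involves one channel use and only the marginal channels $W_B$ and $W_E$.

Above capacity, one asks how quickly the best codes fail. An $(n,M)$ code $\mathcal C$ consists of a stochastic encoder and a decoder for $M$ messages and $n$ channel uses. Let $p$ be the joint law of the message, Bob's estimate, and Eve's output. The squared fidelity of the code to an ideal secret key is

$$
F(\mathcal C;W)=\max_{\sigma}\Big(\sum_{j=1}^M\sum_{e^n}\sqrt{p(j,j,e^n)\,\sigma(e^n)/M}\Big)^2, \tag{1.2}
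$$

where $\sigma$ ranges over distributions of Eve's output. The *strong converse exponent* is

$$
E_{\rm sc}(W,R)=\lim_{n\to\infty}-\frac1n\log\sup_{\mathcal C:\ \log M\ge nR}F(\mathcal C;W). \tag{1.3}
$$

Cheng, Hirche, and Tomamichel [2] proved, for all finite-dimensional quantum wiretap channels, that

$$
E_{\rm sc}(W,R)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\,[R-P_\alpha(W)], \tag{1.4}
$$

where $P_\alpha$ is a regularized Rényi private information. Their formula retains its regularization for classical channels.

We ask whether the exponent of a classical channel can be evaluated at all. One might expect so, since the capacity (1.1) is single-letter, and so is the strong converse exponent of channel coding without secrecy [3, 4]. We show that the answer is no.

Earlier work on classical wiretap channels established strong converses under separate reliability and secrecy constraints [5, 6, 7]. Closest to our setting, Tyagi and Watanabe [7] single-letterize a divergence-penalized form of (1.1), losing a factor of two in the penalty. Exponential strong converses for quantum channels appear in [2, 8, 9]. The private capacity of quantum channels is non-additive [10], can require arbitrarily long blocks [11], and can be superactivated [12]. The classical capacity (1.1) has none of these features.

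Uncomputability is known for the capacity of channels with memory [13], for quantum capacity [14], and for Gaussian networks [15]. Like [14], we start from the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick [16, 17], whose undecidability strengthens $\mathsf{MIP}^*=\mathsf{RE}$ [18]. In [13, 14, 15], the capacity itself is the hard quantity. Our channels are classical and memoryless, and their private capacity is zero.

We use channels that reveal randomly selected entries of a table. For them, $P_\alpha$ is controlled by the size of sets of noise sequences obeying one pairwise inequality. The polynomial method of Frankl and Wilson [19], used with several primes as in work on the Shannon capacity of graphs [20, 21, 22], makes this one inequality enforce many constraints. We then show that every sufficiently large set obeying it yields an action of a free group on the channel uses. This step combines a density-restoring argument, in the spirit of [23], with linearity testing [24, 25].

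Section 2 states the results. Section 3 introduces table channels and proves their converse and achievability bounds. Section 4 treats additivity. Section 5 gives the reduction from subgroup tests, and Section 6 proves the rigidity statement on which it rests. Appendix A covers the trace-distance criterion.

## 2 Main results and discussion

All logarithms are to base two, and $[n]=\{1,\dots,n\}$. A channel is *rational* if its transition probabilities are rational. It has *identical marginals* if $W_B=W_E$, which implies $P(W)=0$.

### 2.1 Rényi private information

For $1<\alpha\le\infty$, put $u=(\alpha-1)/\alpha$, with $u=1$ at $\alpha=\infty$. The Rényi private information of a classical channel is [2, Section 7]

$$
P^{(1)}_\alpha(W)=\sup_{q_{XABE}}\Big\{I(X:B)_q-I(X:E)_q-\frac1uD(q_{XABE}\|q_{XA}W)\Big\}, \tag{2.1}
$$

where $X$ ranges over finite alphabets. We use the same formula at $\alpha=\infty$. This quantity is nonnegative and nondecreasing in $\alpha$. Product laws show that it is superadditive, so its regularization satisfies

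$$
P_\alpha(W)=\sup_n\frac1nP^{(1)}_\alpha(W^{\otimes n})=\lim_{n\to\infty}\frac1nP^{(1)}_\alpha(W^{\otimes n}). \tag{2.2}
$$

The exponent is convex in $R$ and lies between $0$ and $R$ [2, Lemma 6.1]. Letting $\alpha\to\infty$ in the one-shot converse [2, Theorem 2.4] gives

$$
F(\mathcal C;W)\le\frac{2^{nP_\infty(W)}}M,\qquad R-P_\infty(W)\le E_{\rm sc}(W,R)\le R. \tag{2.3}
$$

Blind guessing achieves fidelity $1/M$, so $P_\infty$ bounds the advantage of coding over guessing.

Averaging (2.1) over the values of a further variable $Y$ gives, for every law $q$,

$$
I(X:B|Y)_q-I(X:E|Y)_q-\frac1uD(q_{YXABE}\|q_{YXA}W)\le P^{(1)}_\alpha(W). \tag{2.4}
$$

For rational $W$ and $u$, the unregularized quantity is computable. Indeed, its objective is $H(B)-H(E)$ plus an average over $x$ of a function of $q_{ABE|X=x}$. By Carathéodory's theorem, $|B|+|E|$ values of $X$ suffice. On the simplex of laws with finite divergence, the objective is a combination of entropies and a linear term, so a grid search approximates its maximum.

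### 2.2 Uncomputability

**Theorem 2.1 (Rényi private information).** *There is an algorithm that, given a Turing machine $\mathcal M$, a rational or infinite order $\alpha>1$, and a rational $\varepsilon\in(0,1)$, outputs a rational channel $W$ with identical marginals such that*

$$
P_\alpha(W)\ge1/\varepsilon\quad\text{if $\mathcal M$ halts},\qquad P_\alpha(W)\le\varepsilon\quad\text{otherwise}.
$$

The same channels answer the operational question.

**Theorem 2.2 (Strong converse exponent).** *Let $W$ range over rational channels with identical marginals.*

1. *For any fixed rational $R>0$, no algorithm, given $W$ and a rational $\varepsilon>0$, approximates $E_{\rm sc}(W,R)$ within $\varepsilon$.*
2. *For any fixed $c>0$, no algorithm, given $W$ and a positive integer $R$, approximates $E_{\rm sc}(W,R)$ within $c$.*

This excludes every formula for the exponent that can be evaluated to prescribed accuracy, including single-letter formulas with any finite number of auxiliary variables of computably bounded cardinality. The channel is part of the input in these statements, and its alphabets grow with the machine. We do not exhibit one channel whose exponent is a noncomputable real number.

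In particular, the regularization cannot be truncated at a computable blocklength.

**Corollary 2.3.** *Let $\alpha$ and $\varepsilon$ be as in Theorem 2.1, and let $n_0$ be a computable map from rational channels to positive integers. Some rational channel $W$ with identical marginals has $P_\alpha(W)\ge1/\varepsilon$ and $P^{(1)}_\alpha(W^{\otimes n})\le n\varepsilon$ for all $n\le n_0(W)$.*

*Proof.* Suppose not, and apply Theorem 2.1 with $\varepsilon/2$. The computable number $\max_{n\le n_0(W)}P^{(1)}_\alpha(W^{\otimes n})/n$ then exceeds $\varepsilon$ if $\mathcal M$ halts and is at most $\varepsilon/2$ otherwise. This would decide the halting problem. ∎

### 2.3 Additivity

Additivity fails even after regularization. The example is explicit and does not use subgroup tests.

**Theorem 2.4 (Non-additivity).** *For every $\alpha\in(1,\infty]$ and $\varepsilon>0$, there are rational channels $W_+$ and $W_-$, each with identical marginals, such that*

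$$
P_\alpha(W_\pm)\le\varepsilon,\qquad P^{(1)}_\alpha(W_+\otimes W_-)\ge1/\varepsilon.
$$

At $\alpha=\infty$, every code for either channel has fidelity at most $2^{n\varepsilon}/M$, whereas the proof gives a code for one use of the pair with fidelity at least $2^{1/\varepsilon}/M$.

The authors of [2] ask for classes of channels on which their quantity is additive. Classical channels do not form such a class, but the following subclass does.

**Theorem 2.5 (Conditionally independent outputs).** *The quantity $P^{(1)}_\alpha$ is additive on tensor products of channels of the form $W(b,e|a)=W_B(b|a)W_E(e|a)$. For every such channel and every $R\ge0$,*

$$
E_{\rm sc}(W,R)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\,[R-P^{(1)}_\alpha(W)].
$$

Every pair of marginals has a coupling of this form. The difficulty in Theorem 2.2 therefore comes from the correlation between Bob's and Eve's noise, to which the capacity is insensitive.

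### 2.4 Other error criteria

Secret-key generation has the same exponent as transmission [2], so Theorem 2.2 applies to it as well. Proposition A.1 shows that the exponent for joint trace distance is also uncomputable on rational classical channels, when the rate is part of the input.

## 3 Table channels

**Definition 3.1.** A *table channel* $T$ is specified by a positive integer $L$, a nonempty finite set $V$ of *states*, and $r$ *ports*. Port $j$ has

- a finite address set $V_j$ and a map $\phi_j:V\to V_j$;
- a sign $\sigma_j\in\{+1,-1\}$;
- a symmetric function $\psi_j:V_j\times V_j\to\{-1,0,1\}$ that vanishes on the diagonal.

The input is a table containing a $2L$-bit string $a_{j,y}$ for each port $j$ and address $y\in V_j$. The channel draws $s\in V$ uniformly and announces it to both receivers. Bob also receives the strings $a_{j,\phi_j(s)}$, for $j\in[r]$. For Eve, each string $a_{j,y}$ is cut after its first $L[1-\psi_j(\phi_j(s),y)]$ bits. She receives the first piece if $\sigma_j=+1$ and the second piece if $\sigma_j=-1$.

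Thus $L[1+\sigma_j\psi_j(\phi_j(s),y)]$ bits of $a_{j,y}$ are withheld from Eve. For $s,t\in V^n$, define

$$
h(s,t)=\sum_{i=1}^n\sum_{j=1}^r\sigma_j\psi_j\big(\phi_j(s_i),\phi_j(t_i)\big). \tag{3.1}
$$

Among the bits that Bob would receive under the state sequence $t$, exactly $L[rn+h(s,t)]$ are withheld from Eve under $s$. The function $h$ is symmetric, and $h(s,s)=0$.

### 3.1 Converse bound

Call $\mathcal S\subseteq V^n$ *$\delta$-admissible* if $h(s,t)\ge-\delta n$ for all $s,t\in\mathcal S$.

**Proposition 3.2.** *Let $\delta>0$ and $\theta\ge0$. Suppose that, for every $n$, each $\delta$-admissible subset of $V^n$ has at most $2^{-\theta n}|V|^n$ elements. If $L\ge2\log|V|/(u\delta)$, then*

$$
P_\alpha(T)\le rL-\theta/u.
$$

*Proof.* A law $q$ with finite divergence in (2.1) for $T^{\otimes n}$ is determined by the law of $(X,A,S)$, where $S\in V^n$ is the state sequence. Its divergence $D$ is the average over $(x,a)$ of the divergence of $\mu=q_{S|x,a}$ from the uniform distribution.

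We couple each $\mu$ with itself. Start from $\mu'=\mu$. While the support of $\mu'$ contains $s,t$ with $h(s,t)<-\delta n$, assign mass $\min\{\mu'(s),\mu'(t)\}$ to each of $(s,t)$ and $(t,s)$, and subtract this amount from $\mu'(s)$ and $\mu'(t)$. Every step shrinks the support. When the process stops, place the remaining mass on the diagonal.

This defines $S'$ such that $(X,A,S')$ has the same law as $(X,A,S)$, and $h(S,S')<-\delta n$ whenever $S'\ne S$. Put $\beta=\Pr[S'\ne S]$.

The final support of $\mu'$ is $\delta$-admissible. Its uniform probability is therefore at most $2^{-\theta n}$, while its $\mu$-probability is at least $\Pr[S'=S\mid x,a]$. Data processing to the indicator of this set, followed by averaging, gives

$$
D\ge(1-\beta)\theta n-1. \tag{3.2}
$$

Let $B'$ be Bob's output for the input $A$ and the state sequence $S'$. Then $I(X:B')=I(X:B)$. Since $E$ contains $S$, Fano's inequality and the count following (3.1) give

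$$
\begin{aligned}
I(X:B)-I(X:E)&\le H(B'|E)\le H(S'|S)+H(B'|E,S')\\
&\le1+\beta n\log|V|+Ln(r-\beta\delta).
\end{aligned}
$$

Together with (3.2), this bounds the objective in (2.1) by

$$
n(rL-\theta/u)+\beta n\big(\log|V|+\theta/u-L\delta\big)+1+1/u.
$$

Singletons are admissible, so $\theta\le\log|V|$ and the term containing $\beta$ is nonpositive. Divide by $n$ and use (2.2). ∎

### 3.2 Achievability bound

Consider a product $T_1\otimes\dots\otimes T_n$ of table channels with a common $L$ and with $r_{\rm tot}$ ports in total. A *pairing* partitions these ports into pairs with the same address set, the same function $\psi$, and opposite signs. A state sequence is *matched* if the two ports of every pair select the same address.

**Proposition 3.3.** *Suppose that the state sequence is matched for some fixed pairing with probability $\gamma>0$. Then the product channel has a code with $\log M=r_{\rm tot}L$ that produces an ideal secret key conditionally on this event. Its fidelity is at least $\gamma$, and*

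$$
P^{(1)}_\alpha(T_1\otimes\dots\otimes T_n)\ge r_{\rm tot}L+\frac1u\log\gamma.
$$

*Proof.* Each pair carries a separate $2L$-bit block of the message $X$. Alice fills the first port with independent uniform strings. At each address of the second port, she writes the corresponding string plus the message block, modulo two.

Suppose the state sequence is matched. Bob adds his two strings and recovers the block. At each address, Eve's two strings are cut at the same place, and she receives complementary pieces. She thus sees exactly one of the two bits at each position, and the bits she sees are uniform and independent of $X$.

The state sequence is independent of Alice's variables. Hence the law of the code dominates $\gamma$ times an ideal law, and (1.2) gives $F\ge\gamma$. For the last claim, let $q$ be the law conditioned on the matching event. Then $I(X:B)=r_{\rm tot}L$, $I(X:E)=0$, and the divergence is $-\log\gamma$. ∎

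### 3.3 Equalizing the marginals

The next construction makes the marginals identical and, approximately, subtracts a chosen constant from $P_\alpha$.

Let the input of $T$ have $\ell=2L\sum_j|V_j|$ bits. Let $U_0(s),U_1(s)\subseteq[\ell]$ be the positions shown to Bob and Eve, respectively, in state $s$. For $i\in[\ell]$, let $U_{1+i}(s)$ agree with $U_0(s)$ on the first $i$ positions and with $U_1(s)$ on the others. Since $U_{\ell+1}(s)=U_0(s)$, we read the indices in $\mathbb Z_{\ell+1}$.

For an integer $k$ with $2^k\ge\ell+1$, define $T^{[k]}$ as follows. Draw a uniform state $s$ and an independent *mode* $z\in\mathbb Z_{\ell+1}\cup\{\perp\}$, where each element of $\mathbb Z_{\ell+1}$ has probability $2^{-k}$. In mode $\perp$, both outputs are $\perp$. Otherwise,

$$
B=\big(s,z,a_{U_z(s)}\big),\qquad E=\big(s,z+1,a_{U_{z+1}(s)}\big).
$$

This channel is rational and has identical marginals. In mode $0$ it acts as $T$. In modes $1,\dots,\ell$, Bob sees at most one input bit that Eve does not.

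**Lemma 3.4.** *Whenever the channels are defined,*

$$
P^{(1)}_\alpha\big(T_1^{[k]}\otimes\dots\otimes T_n^{[k]}\big)\ge P^{(1)}_\alpha(T_1\otimes\dots\otimes T_n)-\frac{nk}u, \tag{3.3}
$$

$$
uP_\alpha\big(T^{[k]}\big)\le2\big(2^{uP_\alpha(T)-k}+\ell\,2^{-k}\big). \tag{3.4}
$$

*On the modified channels, the code of Proposition 3.3 has fidelity at least $2^{-nk}\gamma$.*

*Proof.* All modes equal $0$ with probability $2^{-nk}$. This proves the last claim. A law for the original channels is also a law for the modified ones in which all modes are $0$, with divergence larger by $nk$. This proves (3.3).

For (3.4), take a law $q$ with finite divergence for $n$ uses. The mode sequence $Z$ is a function of either output. Let $p_Z$ be its law under the channel. Let $D_z$ be the divergence term of the conditional law $q(\cdot|z)$ relative to the channel with modes $z$. By the chain rule and convexity of relative entropy, the objective in (2.1) is at most

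$$
\sum_zq(z)\Big[I(X:B|Z=z)-I(X:E|Z=z)-\frac{D_z}u\Big]-\frac1uD(q_Z\|p_Z). \tag{3.5}
$$

Condition on $Z=z$. Let $J$ be the set of uses in mode $0$, let $n_1$ count the uses in modes $1,\dots,\ell$, and put $Y=E_{J^c}$. Since $H(B_{J^c}|Y)\le n_1$,

$$
I(X:B)-I(X:E)\le I(X:B_J|Y)-I(X:E_J|Y)+n_1.
$$

The chain rule and convexity also give $D_z\ge D(q_{YXA_JB_JE_J}\|q_{YXA_J}T^{\otimes J})$. By (2.4), the bracket in (3.5) is at most $|J|P_\alpha(T)+n_1$. Gibbs' variational formula now bounds (3.5) by

$$
\frac nu\log\big[2^{-k}2^{uP_\alpha(T)}+\ell2^{-k}2^u+1-(\ell+1)2^{-k}\big].
$$

The inequalities $2^u\le2$ and $\log(1+x)\le2x$ for $x\ge0$ give (3.4). ∎

## 4 Additivity and its failure

### 4.1 Distances modulo primes

Let $\Sigma=\{0,1\}^m$, with Hamming distance $d$. For a prime $p$ and a finite set $\Omega$, call $x,y\in\Sigma^\Omega$ *$p$-related* if $p$ divides $d(x_\omega,y_\omega)$ for every $\omega\in\Omega$. We use the following standard rank argument [19, 20, 21].

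**Lemma 4.1.** *A subset of $\Sigma^\Omega$ containing no two distinct $p$-related words has at most $(m+1)^{p|\Omega|}$ elements.*

*Proof.* Consider the $\Sigma\times\Sigma$ matrix over $\mathbb F_p$ with entries $1-d(x,y)^{p-1}$. Each row is a polynomial of degree at most $p-1$ in the bits of $y$, so the rank is at most $(m+1)^p$. By Fermat's little theorem, the tensor power indexed by $\Omega$ restricts to the identity matrix on the given subset. ∎

For any $\kappa$, Bertrand's postulate supplies $\kappa$ distinct primes in $(\sqrt m,2^\kappa\sqrt m]$. A nonzero distance in $\Sigma$ is divisible by at most one of them. For each of them, the bound in Lemma 4.1 is at most $2^{\rho|\Omega|}$, where

$$
\rho=2^\kappa\sqrt m\,\log(m+1). \tag{4.1}
$$

For fixed $\kappa$, we have $\rho=o(m)$.

### 4.2 Two channels that activate each other

*Proof of Theorem 2.4.* Take $\kappa=2$, and call the primes $p_+$ and $p_-$. Put $\psi(x,y)=\mp1$ if $d(x,y)$ is a positive multiple of $p_\pm$, and $\psi(x,y)=0$ otherwise. Let $T_\pm$ have state set $\Sigma$, parameter $L=\lceil8m/u\rceil$, and one port. This port has the identity address map, the function $\psi$, and the sign $\pm1$.

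For $T_\pm$, if $s$ and $t$ are $p_\pm$-related, then $-h(s,t)$ is the number of positions in which they differ. Let $\mathcal S\subseteq\Sigma^n$ be $\frac14$-admissible, and choose a maximal subset whose members pairwise differ in more than $n/4$ positions. This subset contains no two distinct $p_\pm$-related words, so it has at most $2^{\rho n}$ members. Every word of $\mathcal S$ differs from one of them in at most $n/4$ positions. For large $m$, it follows that

$$
|\mathcal S|\le2^{\rho n}\,2^n\,2^{mn/4}\le2^{mn/3}.
$$

Proposition 3.2 gives $uP_\alpha(T_\pm)\le uL-2m/3$.

The ports of $T_+\otimes T_-$ form a pair, which is matched with probability $2^{-m}$. Proposition 3.3 gives $uP^{(1)}_\alpha(T_+\otimes T_-)\ge2uL-m$.

Put $k=\lceil uL-7m/12\rceil$ and $W_\pm=T_\pm^{[k]}$. Here $k\ge7m$ and $\ell=2L\,2^m$, so $\ell2^{-k}\to0$. Lemma 3.4 yields

$$
uP_\alpha(W_\pm)\le2\big(2^{-m/12}+\ell2^{-k}\big),\qquad uP^{(1)}_\alpha(W_+\otimes W_-)\ge m/6-2.
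$$

Taking $m$ large proves the theorem. At $u=1$, the corresponding code has $MF\ge2^{2L-2k-m}\ge2^{m/6-2}$. ∎

### 4.3 Conditionally independent outputs

The proof uses the telescoping identity of [1], as in [7]. Decoupling the outputs first avoids any loss in the penalty.

*Proof of Theorem 2.5.* Let $q$ be a law for $W_1\otimes\dots\otimes W_n$, and replace it by $q_{XA^n}\,q_{B^n|XA^n}\,q_{E^n|XA^n}$. This preserves both mutual informations. Since the channel factorizes, it lowers the divergence by $I(B^n:E^n|XA^n)_q$.

For the new law, put $Y_i=(B^{i-1},E_{i+1}^n)$. Telescoping gives

$$
I(X:B^n)-I(X:E^n)=\sum_i\big[I(X:B_i|Y_i)-I(X:E_i|Y_i)\big].
$$

Conditional independence gives

$$
\begin{aligned}
H(B^nE^n|XA^n)&=\sum_i\big[H(B_i|XA^nB^{i-1})+H(E_i|XA^nE_{i+1}^n)\big]\\
&=\sum_iH(B_iE_i|XA^nY_i)\le\sum_iH(B_iE_i|XA_iY_i).
\end{aligned}
$$

The divergence equals $-H(B^nE^n|XA^n)-\sum_i\mathbb E\log W_i(B_i,E_i|A_i)$. It is therefore at least $\sum_iD(q_{Y_iXA_iB_iE_i}\|q_{Y_iXA_i}W_i)$. Applying (2.4) to each use proves subadditivity, and hence additivity. The exponent formula follows from (1.4). ∎

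## 5 Encoding subgroup tests

### 5.1 Subgroup tests

A *test* consists of a finitely generated free group $\Gamma$, a ball $K\subset\Gamma$ of radius at least one about the identity $e$, and a family $\mathcal H$ of subsets of $K$. Given an action of $\Gamma$ on $[n]$, a point $i$ is *accepted* if $\{w\in K:wi=i\}\in\mathcal H$, and *rejected* otherwise.

**Theorem 5.1 ([16, Theorems 7.3 and 7.4], [17, Theorem 2.31]).** *From a Turing machine $\mathcal M$, one can compute a test and a rational $\eta>0$ with the following properties. If $\mathcal M$ halts, some action on a nonempty finite set has every point accepted. Otherwise, every such action has at least a fraction $\eta$ of its points rejected.*

See also [14, Proposition 2]. In [16], a test is a distribution over finitely many conditions on the stabilizer. To obtain the form above, let $K$ contain all the words involved, and let $\mathcal H$ consist of the subsets satisfying every condition of positive probability.

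We also add $\{e,g\}$ to $\mathcal H$ for one generator $g$. This accepts no new point, since a stabilizer containing $g$ contains $g^{-1}$. It ensures that the state set below is nonempty.

### 5.2 The channel of a test

Put $N=|K|$. We call the elements of $[N^2]$ *colors* and those of $\Sigma=\{0,1\}^m$ *names*. A state lists the colors and names in the neighborhood of a point. Formally, $V$ consists of the families $s=(s_w)_{w\in K}$, with $s_w=(c_w,x_w)\in[N^2]\times\Sigma$, such that

$$
\{w:c_w=c_e\}\in\mathcal H,\qquad c_v=c_w\ \Longrightarrow\ x_v=x_w. \tag{5.1}
$$

In particular, $m\le\log|V|\le N(m+2\log N)$.

A *check* is a tuple $\tau=(v,w,c,c',\lambda)$, where $v,w,vw\in K$, the entries $c,c'$ are colors, and $\lambda=\pm1$. Let $\kappa$ be the number of checks, which does not depend on $m$. Assign distinct primes $p_\tau$ to them as in Section 4.1, and let $\rho$ be given by (4.1).

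On the address set $([N^2]\times\Sigma)^2$, define

$$
\psi_\tau\Big(\big((c,x),(c',x')\big),\big((c,y),(c',y')\big)\Big)=\lambda
$$

when $c,c'$ are the colors of $\tau$ and both $d(x,y)$ and $d(x',y')$ are positive multiples of $p_\tau$. In all other cases, put $\psi_\tau=0$.

Each check contributes two ports with the function $\psi_\tau$. The positive port selects the address $(s_w,s_{vw})$, and the negative port selects $(s_e,s_v)$. For each $L$, this defines a table channel $T$ with $r=2\kappa$ ports.

**Proposition 5.2 (Completeness).** *If an action on $[n]$ has every point accepted, then $T^{\otimes n}$ has a pairing with at least $2^{mn}$ matched state sequences.*

*Proof.* Join $vi$ and $wi$ by an edge whenever $v,w\in K$ and these points differ. The resulting graph has degree less than $N^2$, so it has a proper coloring $\chi:[n]\to[N^2]$. For $x\in\Sigma^n$, put

$$
s_i=\big(\chi(wi),x_{wi}\big)_{w\in K},\qquad i\in[n].
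$$

Since $\chi(vi)=\chi(wi)$ exactly when $vi=wi$, each $s_i$ satisfies (5.1). Different choices of $x$ give different sequences.

For each check $\tau=(v,w,c,c',\lambda)$, pair its positive port at use $i$ with its negative port at use $wi$. Both select the colors and names of the points $wi$ and $vwi$. ∎

The approximate converse is proved in Section 6.

**Proposition 5.3 (Rigidity).** *There is a constant $C$, computable from $K$, with the following property. Let $0<\delta<1$, and suppose that*

$$
\delta^2m\ge N(\rho+2\log N+4). \tag{5.2}
$$

*If a $\delta$-admissible set $\mathcal S\subseteq V^n$ has at least $2^{(1-\delta)mn}$ elements, then some action of $\Gamma$ on $[n]$ has at most $C\delta n$ rejected points.*

### 5.3 The reduction

*Proof of Theorem 2.1.* Compute the test and the gap $\eta$ of Theorem 5.1. Choose a rational $\delta\in(0,1)$ with $C\delta<\eta$. Condition (5.2) holds for all large $m$. For such $m$, choose an integer $L$ with

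$$
\frac{2\log|V|}{u\delta}\le L\le\frac{2\log|V|}{u\delta}+2,
$$

and put $\Theta=urL-\log|V|+m$.

If $\mathcal M$ halts, Propositions 5.2 and 3.3 give $uP_\alpha(T)\ge\Theta$. If it does not, Proposition 5.3 shows that every $\delta$-admissible set, at every blocklength, has fewer than $2^{(1-\delta)mn}$ elements. Proposition 3.2 then applies with

$$
\theta=\log|V|-(1-\delta)m \tag{5.3}
$$

and gives $uP_\alpha(T)\le\Theta-\delta m$.

Choose an integer $k$ within distance one of $\Theta-\delta m/2$. Since $r\ge2$, we have $urL\ge4\log|V|$, and hence $k\ge3m-1$. Also, $L=O(m)$ and $\ell=2rLN^44^m=O(m4^m)$. Thus $\ell2^{-k}\to0$, and $W=T^{[k]}$ is defined for large $m$. Put

$$
\Delta_m=\delta m/2-1,\qquad\varepsilon_m=2\big(2^{-\Delta_m}+\ell2^{-k}\big).
$$

Lemma 3.4 gives

$$
uP_\alpha(W)\ge\Delta_m\quad\text{if $\mathcal M$ halts},\qquad uP_\alpha(W)\le\varepsilon_m\quad\text{otherwise}. \tag{5.4}
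$$

The channel and both bounds are computable without knowing whether $\mathcal M$ halts. Since $\Delta_m\to\infty$ and $\varepsilon_m\to0$, we can find $m$ with $\Delta_m>1/\varepsilon$ and $\varepsilon_m<u\varepsilon$. ∎

*Proof of Theorem 2.2.* Use the preceding construction with $u=1$, and put $R_m=rL$. If $\mathcal M$ does not halt, (2.3) and (5.4) give

$$
E_{\rm sc}(W,R)\ge R-\varepsilon_m\qquad\text{for all }R\ge0. \tag{5.5}
$$

If it halts, Propositions 5.2 and 3.3 and Lemma 3.4 give a code of some length $n$ and rate $R_m$ with fidelity at least $2^{-n(k+\log|V|-m)}$. Repeating this code yields

$$
E_{\rm sc}(W,R_m)\le k+\log|V|-m\le R_m-\Delta_m. \tag{5.6}
$$

Once $\Delta_m-\varepsilon_m>2c$, an approximation within $c$ at rate $R_m$ decides whether $\mathcal M$ halts. This proves the second claim.

For the first claim, fix a rational $R>0$ and take $m$ large enough that $R_m\ge R$. Convexity, $E_{\rm sc}(W,0)=0$, and (5.6) give

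$$
E_{\rm sc}(W,R)\le R-R\Delta_m/R_m
$$

in the halting case. Since $R_m=O(m)$, the ratio $\Delta_m/R_m$ stays bounded away from zero for large $m$. We can therefore find $m$ with $R\Delta_m/R_m>\varepsilon_m$. Comparison with (5.5) leaves a computable positive gap between the two cases. ∎

## 6 Rigidity of large admissible sets

We prove Proposition 5.3 in three steps. We first extract from $\mathcal S$ an approximate rank function whose closed sets satisfy all checks. Closure then gives maps on subsets of $[n]$ that nearly preserve intersection sizes, and such maps come from permutations. Finally, the checks force these permutations to compose as in $\Gamma$.

### 6.1 Closed sets

Put $\Omega=[n]\times K$. There are at most $2^{2Nn\log N}\le2^{\delta mn}$ color patterns on $\Omega$. After passing to a subset, we may assume that all members of $\mathcal S$ have the same colors $c_{i,w}$ and that $|\mathcal S|\ge2^{(1-2\delta)mn}$. We identify each member with its word of names $x\in\Sigma^\Omega$.

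For $\Lambda\subseteq\Omega$, write $\Lambda_w=\{i:(i,w)\in\Lambda\}$ and

$$
\nu_{v,w}^{c,c'}(\Lambda)=\#\{i\notin\Lambda_w\cup\Lambda_{vw}:\ c_{i,w}=c,\ c_{i,vw}=c'\}.
$$

Call $\Lambda$ *balanced* if $|\nu_{v,w}^{c,c'}(\Lambda)-\nu_{v,e}^{c,c'}(\Lambda)|\le2\delta n$ for every check.

Suppose $x,y\in\mathcal S$ are $p_\tau$-related and agree exactly on $\Lambda$. Their nonzero distances are divisible by none of the other chosen primes, so only the two ports of $\tau=(v,w,c,c',\lambda)$ contribute to (3.1). Thus

$$
h(x,y)=\lambda\big[\nu_{v,w}^{c,c'}(\Lambda)-\nu_{v,e}^{c,c'}(\Lambda)\big]. \tag{6.1}
$$

Let $\mu(x_\Lambda)$ be the fraction of words in $\mathcal S$ that agree with $x$ on $\Lambda$, and put

$$
f_x(\Lambda)=-\frac1m\log\mu(x_\Lambda).
$$

For $x\in\mathcal S$, this function is nonnegative and nondecreasing, and $f_x(\Omega)\ge(1-2\delta)n$. Call $\Lambda$ *closed at $x$* if

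$$
f_x(\Lambda\cup J)\ge f_x(\Lambda)+\delta|J|\qquad\text{for all }J\subseteq\Omega\setminus\Lambda.
$$

**Lemma 6.1.** *There is $x\in\mathcal S$ such that every set closed at $x$ is balanced and, for all $\Lambda,\Lambda'\subseteq\Omega$,*

$$
f_x(\Lambda)\le|\Lambda|+\delta n, \tag{6.2}
$$

$$
f_x(\Lambda\cup\Lambda')+f_x(\Lambda\cap\Lambda')\le f_x(\Lambda)+f_x(\Lambda')+\delta n. \tag{6.3}
$$

*Proof.* Draw $x$ uniformly from $\mathcal S$. Summing over the possible restrictions of $x$ gives

$$
\mathbb E\,\frac1{\mu(x_\Lambda)}\le2^{m|\Lambda|},\qquad\mathbb E\,\frac{\mu(x_\Lambda)\mu(x_{\Lambda'})}{\mu(x_{\Lambda\cup\Lambda'})\mu(x_{\Lambda\cap\Lambda'})}\le1.
$$

By Markov's inequality, each instance of (6.2) or (6.3) fails with probability at most $2^{-\delta mn}$. Each family has at most $4^{Nn}$ instances. By (5.2), each family therefore contains a failure with probability at most $1/4$.

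Now fix an unbalanced $\Lambda$, and choose $\tau$ so that the right side of (6.1) is less than $-2\delta n$. In particular, $|\Omega\setminus\Lambda|>2\delta n$. Adding a coordinate to $\Lambda$ changes that expression by at most one. Admissibility therefore forbids two $p_\tau$-related words of $\mathcal S$ that agree on $\Lambda$ and on fewer than $\delta n$ further coordinates.

Let $\mathcal F$ be the set of words of $\mathcal S$ with a given restriction to $\Lambda$. Call two of its words *near* if they agree on at least $\delta n$ coordinates outside $\Lambda$. Every word is near itself. If $\Lambda$ is closed at $x\in\mathcal F$, a union bound over the agreement set shows that at most $2^{Nn-\delta^2mn}|\mathcal F|$ words are near $x$.

Among the words of $\mathcal F$ at which $\Lambda$ is closed, choose a maximal family with no two distinct members near each other. No two distinct members are $p_\tau$-related, so Lemma 4.1 bounds its size by $2^{\rho Nn}$. By maximality, $\Lambda$ is closed at no more than a fraction

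$$
2^{(\rho+1)Nn-\delta^2mn}
$$

of the words in $\mathcal F$. Average over $\mathcal F$ and sum over the at most $2^{Nn}$ choices of $\Lambda$. By (5.2), the probability that some unbalanced set is closed at $x$ is at most $1/4$. The three failure probabilities sum to less than one. ∎

Fix such an $x$, write $f=f_x$, and take closedness to refer to $x$. Every $\Lambda$ is contained in a closed set $\overline\Lambda$ with

$$
f(\overline\Lambda)\le f(\Lambda)+N\delta n. \tag{6.4}
$$

Indeed, let $\overline\Lambda$ minimize $f(\Lambda')-\delta|\Lambda'|$ over $\Lambda'\supseteq\Lambda$.

If $c_{i,v}=c_{i,w}$, then (5.1) makes the names at $(i,v)$ and $(i,w)$ equal throughout $\mathcal S$. Adding one of these coordinates to a set containing the other leaves $f$ unchanged. Consequently,

$$
\Lambda\text{ closed and }c_{i,v}=c_{i,w}\quad\Longrightarrow\quad(i\in\Lambda_v\iff i\in\Lambda_w). \tag{6.5}
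$$

### 6.2 Recovering permutations

**Lemma 6.2.** *Let $\Phi$ map subsets of $[n]$ to subsets of $[n]$, and suppose that*

$$
\big||\Phi(I)\cap\Phi(J)|-|I\cap J|\big|\le\xi\qquad\text{for all }I,J.
$$

*Then some permutation $\pi$ of $[n]$ satisfies $|\Phi(I)\triangle\pi^{-1}(I)|\le1100\,\xi$ for every $I$.*

*Proof.* The vector $\mathbf 1_{I\triangle J}-\mathbf 1_I-\mathbf 1_J+2\cdot\mathbf 1_{I\cap J}$ is zero. Replacing each set by its image under $\Phi$ gives an integer vector whose squared norm, by the hypothesis, is at most $25\xi$. Reducing modulo two yields

$$
|\Phi(I\triangle J)\triangle\Phi(I)\triangle\Phi(J)|\le25\xi. \tag{6.6}
$$

We apply the Fourier analysis of the linearity test [24, 25] to $g_j(I)=(-1)^{\mathbf 1[j\in\Phi(I)]}$. For independent uniform $I,J$, let $\beta_j$ be the probability that $g_j(I)g_j(J)\ne g_j(I\triangle J)$. Then $\sum_j\beta_j\le25\xi$, and Parseval's identity gives

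$$
1-2\beta_j=\sum_{Q\subseteq[n]}\widehat g_j(Q)^3\le\max_Q\widehat g_j(Q).
$$

Choose a maximizer $Q_j$, and put $\Psi(I)=\{j:|I\cap Q_j|\text{ is odd}\}$. For uniform $J$, we obtain $\mathbb E|\Phi(J)\triangle\Psi(J)|\le25\xi$.

The map $\Psi$ preserves symmetric differences. Applying (6.6) to $J$ and $I\triangle J$ and averaging over $J$ shows that, for every $I$,

$$
|\Phi(I)\triangle\Psi(I)|\le75\xi,\qquad\big||\Psi(I)|-|I|\big|\le76\xi. \tag{6.7}
$$

Let $n_0,n_1,n_2$ count the indices with $|Q_j|=0$, $|Q_j|=1$, and $|Q_j|\ge2$. Averaging the second bound in (6.7) over uniform $I$ gives $n_0\le152\xi$. If instead $I$ contains each point independently with probability $1/4$, then $j\in\Psi(I)$ with probability $(1-2^{-|Q_j|})/2$. Hence $n_1/4+3n_2/8\le n/4+76\xi$, which gives $n_2\le912\xi$.

Let $I_0$ consist of the points $i$ for which no $Q_j$ equals $\{i\}$. Then $|\Psi(I_0)|\le n_2$, so $|I_0|\le988\xi$. For each $i\notin I_0$, choose one $j$ with $Q_j=\{i\}$ and set $\pi(j)=i$. Extend $\pi$ to a permutation. The sets $\Psi(I)$ and $\pi^{-1}(I)$ can differ only at the $|I_0|$ unchosen indices. Together with (6.7), this proves the claim. ∎

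From now on, $a\lesssim b$ means $a\le b+O(\delta n)$, and $a\approx b$ means $|a-b|=O(\delta n)$. *Almost all* means all but $O(\delta n)$. The implied constants are computable from $K$ and do not depend on $n$, $m$, $\delta$, or the sets involved.

Summing the balance conditions with $v=e$ and $c'=c$ over all colors gives

$$
|\Lambda_w|\approx|\Lambda_e|\qquad\text{for every closed }\Lambda\text{ and }w\in K. \tag{6.8}
$$

Put $Q=[n]\times\{w\}$. By (6.8), its closure contains almost all of $\Omega$. Equations (6.2)–(6.4) then give $n\lesssim f(\Omega)\lesssim f(\overline Q)\lesssim f(Q)$. For any $\Lambda$, monotonicity, (6.2), and (6.3) give $f(Q)\lesssim f(\Lambda)+n-|\Lambda_w|$. Hence

$$
|\Lambda_w|\lesssim f(\Lambda)\qquad\text{for every }\Lambda\subseteq\Omega\text{ and }w\in K. \tag{6.9}
$$

For $I\subseteq[n]$, put $\Lambda(I)=\overline{I\times\{e\}}$. Then $f(\Lambda(I))\lesssim|I|$ and $I\subseteq\Lambda(I)_e$. Equations (6.8) and (6.9) show that $|\Lambda(I)_w|\approx|I|$ for every $w$.

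Given $I$ and $J$, let $\Lambda^\cup$ and $\Lambda^\cap$ be the union and intersection of $\Lambda(I)$ and $\Lambda(J)$. By (6.3),

$$
f(\Lambda^\cup)+f(\Lambda^\cap)\lesssim|I|+|J|=|I\cup J|+|I\cap J|.
$$

Equation (6.9) at $w=e$ gives $|I\cup J|\lesssim f(\Lambda^\cup)$ and $|I\cap J|\lesssim f(\Lambda^\cap)$, so both are approximate equalities. Applying (6.9) at a general $w$ now gives $|\Lambda^\cup_w|\lesssim|I\cup J|$ and $|\Lambda^\cap_w|\lesssim|I\cap J|$. The two left sides sum to $|\Lambda(I)_w|+|\Lambda(J)_w|\approx|I|+|J|$. Therefore

$$
|\Lambda(I)_w\cap\Lambda(J)_w|\approx|I\cap J|.
$$

Lemma 6.2 supplies permutations $\pi_w$ such that

$$
|\Lambda(I)_w\triangle\pi_w^{-1}(I)|=O(\delta n)\qquad\text{for every }I\subseteq[n]. \tag{6.10}
$$

We may take $\pi_e$ to be the identity, since $I\subseteq\Lambda(I)_e$ and $|\Lambda(I)_e|\approx|I|$.

### 6.3 Recovering the action

*Proof of Proposition 5.3.* Apply the balance conditions to $\Lambda([n]\setminus J)$ and use (6.10). For every $J\subseteq[n]$ and every check,

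$$
\begin{aligned}
&\#\{i:\pi_w(i),\pi_{vw}(i)\in J,\ c_{i,w}=c,\ c_{i,vw}=c'\}\\
&\qquad\approx\#\{i:i,\pi_v(i)\in J,\ c_{i,e}=c,\ c_{i,v}=c'\}.
\end{aligned} \tag{6.11}
$$

*Colors and coincidences.* Call $c_{i,e}$ the color of the point $i$, and let $G_c$ be the set of points of color $c$. With $v=e$, $c'=c$, and $J=[n]\setminus G_c$, the right side of (6.11) vanishes. Summing over $c$ shows that

$$
c_{i,w}=c_{\pi_w(i),e}\qquad\text{for almost all }i. \tag{6.12}
$$

Next consider the indices $i$ with $c_{i,v}=c_{i,w}$. By (6.5) and (6.10), any set $I$ separates $\pi_v(i)$ from $\pi_w(i)$ for only $O(\delta n)$ of them. A uniform $I$ separates two distinct points with probability $1/2$, so $\pi_v(i)=\pi_w(i)$ for almost all these indices. Together with (6.12), this shows that, for almost all $i$ and all $v,w\in K$,

$$
\pi_v(i)=\pi_w(i)\iff c_{i,v}=c_{i,w}. \tag{6.13}
$$

*Composition.* Fix $v,w$ with $v,w,vw\in K$, and put $\zeta=\pi_{vw}\pi_w^{-1}$. Using (6.12) and substituting $j=\pi_w(i)$ on the left of (6.11), we obtain

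$$
\#\{j\in J\cap G_c:\zeta(j)\in J\cap G_{c'}\}\approx\#\{j\in J\cap G_c:\pi_v(j)\in J\cap G_{c'}\}. \tag{6.14}
$$

For $c\ne c'$, let $J_0$ be a uniform subset of $G_c$, and take $J=J_0\cup(G_{c'}\setminus\pi_v(J_0))$. The right side of (6.14) is zero. Consider a point $j\in G_c$ with $\zeta(j)\in G_{c'}$ and $\zeta(j)\ne\pi_v(j)$. It is counted on the left whenever $j\in J_0$ and $\pi_v^{-1}\zeta(j)\notin J_0$, which has probability at least $1/4$. There are therefore only $O(\delta n)$ such points.

Thus $\zeta$ and $\pi_v$ agree at almost all points whose color is changed by $\zeta$. Exchanging their roles in (6.14) gives agreement at almost all points whose color is changed by $\pi_v$. By (6.12) and (6.13), almost every remaining point is fixed by both. Hence

$$
\pi_{vw}(i)=\pi_v\pi_w(i)\qquad\text{for almost all }i. \tag{6.15}
$$

*Acceptance.* Let each free generator $g$ act as $\pi_g$. Equation (6.15) with $v=g^{-1}$ and $w=g$ shows that $\pi_{g^{-1}}$ and $\pi_g^{-1}$ agree at almost all points. Induction on word length gives $\pi_w(i)=wi$ for almost all $i$ and all $w\in K$. By (6.13) and (5.1), almost every point satisfies

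$$
\{w\in K:wi=i\}=\{w\in K:c_{i,w}=c_{i,e}\}\in\mathcal H.
$$

The action therefore has $O(\delta n)$ rejected points. ∎

## 7 Conclusions

The regularized formula (1.4) cannot be replaced by a computable expression, even for classical wiretap channels with identical marginals. The regularized Rényi private information of such channels also violates additivity by an arbitrarily large amount. Both effects disappear when the outputs are conditionally independent.

Our constructions use growing alphabets and leave a small positive upper bound in the low case. It remains open whether uncomputability holds for fixed alphabets, and whether two classical channels with $P_\alpha$ exactly zero can have a product with positive $P_\alpha$. Our results also do not settle whether the exponent is single-letter for physically degraded channels.

## Appendix A: The trace-distance criterion

Let $G_T(\mathcal C;W)$ be one minus the total variation distance from the law of a code to the nearest ideal secret key, as in [2, Appendix A]. Define $E_T(W,R)$ by replacing $F$ with $G_T$ and the limit with a liminf in (1.3). For finite $\alpha>1$, [2, Proposition 5.2] gives

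$$
E_T(W,R)\ge\frac u{1+u}\,[R-P_\alpha(W)]. \tag{A.1}
$$

**Proposition A.1.** *For any fixed $c>0$, no algorithm, given a rational classical wiretap channel $W$ and a positive integer $R$, approximates $E_T(W,R)$ within $c$.*

*Proof.* Take $\delta$, $m$, $V$, and $\theta$ as in Section 5.3. Put $u=1/\lceil\log|V|\rceil$, so that $u\theta\le1$, and choose an integer $L\ge2\log|V|/(u\delta)$. Let $W$ be the table channel of Section 5.2, and put $R=rL$.

If $\mathcal M$ halts, Propositions 5.2 and 3.3 give a code whose law dominates $\gamma=2^{mn}/|V|^n$ times an ideal law. Its $j$-fold repetition has $G_T\ge\gamma^j$. Hence

$$
E_T(W,R)\le\log|V|-m=\theta-\delta m.
$$

Otherwise, Propositions 5.3 and 3.2, together with (A.1), give

$$
E_T(W,R)\ge\frac\theta{1+u}\ge\theta-1.
$$

For $\delta m>2c+1$, an approximation within $c$ distinguishes the two cases. ∎
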